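\documentclass[11pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gr}{Gr}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\Lip}{Lip}

\title{Recovering Lagrange multipliers of constrained variational
inequalities from penalty term-based dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We ask whether the penalty term in the
forward-backward dynamical system of Bo\c{t} and Csetnek converges to a
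Lagrange multiplier of the underlying monotone inclusion. For a class of
cocoercive operators which contains the quadratic penalties, the answer is the
reverse of the one known for the trajectories. If the Fitzpatrick condition
used to prove their ergodic convergence \emph{fails}, then the multiplier
estimates converge strongly, in weighted quadratic mean, to a distinguished
multiplier. For quadratic penalties it is the one of least norm. If the
condition \emph{holds}, then no prescribed averaging ensures convergence, even
in the plane. For step sizes $t^{-a}$ and penalty parameters $t^b$, with
$0<b\le a\le1$, averaging can be omitted along all bounded trajectories if and
only if $a+b<1/2$.\vspace{1ex}

\noindent\textbf{Key Words.} dynamical systems, monotone inclusions, penalty
schemes, Lagrange multipliers, dual convergence, Fitzpatrick function\vspace{1ex}

\noindent\textbf{AMS subject classification.} 34G25, 47H05, 47J25, 90C46

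\section{Introduction and preliminaries}

The subject of this paper is the constrained variational inequality
\begin{equation}\label{vi}
0\in Ax+Dx+N_C(x)
\end{equation}
in a real Hilbert space $\HH$. Here $A$ is maximally monotone, $D$ is
cocoercive and $C$ is the set of zeros of a $\mu$-cocoercive operator $B$.
Methods which replace the normal cone $N_C$ by a growing multiple of a penalty
operator were developed in \cite{ac,acp,bc-svva}. Bo\c{t} and Csetnek \cite{bc}
introduced the system
\begin{equation}\label{ds}
\dot x(t)+x(t)=J_{\lambda(t)A}\big(x(t)-\lambda(t)Dx(t)-\lambda(t)\beta(t)Bx(t)\big),
\qquad x(0)=x_0.
\end{equation}
They proved that the $\lambda$-weighted means of $x$ converge weakly to a
solution of \eqref{vi}, provided that one exists, $A+N_C$ is maximally
monotone, $\lambda\in L^2\setminus L^1$,
$\limsup_{t\to+\infty}\lambda(t)\beta(t)<2\mu$ and
\begin{equation}\tag{$H_{fitz}$}
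\int_0^{+\infty}\lambda(t)\beta(t)\left[\sup_{c\in C}\varphi_B\Big(c,\frac{p}{\beta(t)}\Big)
-\sigma_C\Big(\frac{p}{\beta(t)}\Big)\right]dt<+\infty\quad\forall p\in\ran N_C.
\end{equation}
Later work covers general nonautonomous equations \cite{acc}, second order
systems \cite{bcl}, additional Tikhonov terms \cite{qsp} and stochastic
perturbations \cite{luke}. It deals with the primal variable $x(t)$.

A solution $z$ of \eqref{vi} comes with a second unknown, a multiplier
$p\in N_C(z)$ such that $-p\in Az+Dz$. In \eqref{ds} its place is taken by
$\beta(t)Bx(t)$. \emph{Does this term converge to a multiplier, and if so, to
which one?} To our knowledge this has not been asked for \eqref{ds}.

For the penalties considered below, $(H_{fitz})$ amounts to
$\int_0^{+\infty}\lambda/\beta<+\infty$. We show that a multiplier can be
recovered by averaging, for all problems satisfying a qualification or
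boundedness condition, exactly when this integral \emph{diverges}. For
\begin{equation}\label{power}
\lambda(t)=(1+t)^{-a},\qquad \beta(t)=(1+t)^b,\qquad 0<b\le a\le 1,
\end{equation}
we obtain the following classification, endpoints included.
\begin{center}
\begin{tabular}{lll}
\hline
parameters & multiplier estimate & Theorems\\ \hline
$a+b<1/2$ & converges strongly if $x$ is bounded & \ref{main}\\
$1/2\le a+b\le1$ & converges in quadratic mean, may have no limit & \ref{main}, \ref{delay}\\
$a+b>1$ & any prescribed mean may diverge & \ref{plane}\\ \hline
\end{tabular}
\end{center}

The closest earlier results concern convex optimization. When the penalized
problems are solved exactly, it is classical that penalization regularizes the
dual problem and thereby selects a multiplier (see \cite{ach}). Dual
convergence for the exponential penalty in linear programming was proved in
\cite{baco} for the steepest descent flow and in \cite{alco} for the proximal
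method. Alvarez, Carrasco and Champion \cite{alcc} treat convex programs,
assuming the Slater condition, primal convergence and a condition on the
objective values. In \eqref{vi} there is no objective function, $x(t)$ need not
converge, and different solutions may have different multipliers. The
divergence of $\int\lambda/\beta$ is analogous to the slow decay condition for
Tikhonov dynamics in \cite{cps}, although here the regularized variable has no
evolution equation of its own.

Section \ref{s2} defines the multiplier estimate, Section \ref{s3} proves its
convergence and Section \ref{s4} shows that both thresholds are sharp.

We follow the notation of \cite{bau}. For a set-valued operator $T$ we write
$\gr T$, $\dom T$, $\ran T$ and $\zer T$ for its graph, domain, range and set of
zeros, and $J_T=(\id+T)^{-1}$ for its resolvent. A single-valued $T$ is
\emph{$\mu$-cocoercive} if $\ip{x-y}{Tx-Ty}\ge\mu\|Tx-Ty\|^2$ for all $x,y$. Its
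\emph{Fitzpatrick function} is
$\varphi_T(c,p)=\sup_x\{\ip{c}{Tx}+\ip{x}{p}-\ip{x}{Tx}\}$, and $\sigma_C$ is
the support function of $C$. If $T$ is maximally monotone, then $\zer T$ is
closed and convex, and
\begin{equation}\label{minty}
\zeta\in\zer T\iff \ip{z-\zeta}{v}\ge0\quad\forall(z,v)\in\gr T.
\end{equation}
A monotone $T$ is maximal if and only if $\id+T$ is surjective (Minty's
theorem). The sum of two maximally monotone operators is maximal if the domain
of one meets the interior of the domain of the other (the sum theorem).

We allow the constraint to involve a linear operator.

\begin{problem}\label{pb}
Let $\HH,\GG$ be real Hilbert spaces, $A:\HH\rightrightarrows\HH$ maximally
monotone, $D:\HH\to\HH$ $\eta$-cocoercive with $\eta>0$, $L:\HH\to\GG$ nonzero,
linear and bounded, and $Q\subseteq\GG$ closed and convex with
$C=L^{-1}(Q)\ne\emptyset$. Find $(z,p)\in\HH\times\GG$ such that
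$$-L^*p\in Az+Dz\quad\text{and}\quad p\in N_Q(Lz).$$
\end{problem}

The first component of such a pair solves \eqref{vi}. The pairs form the set
$Z=\zer K$, where
$$K(z,p)=(Az+Dz+L^*p)\times(N_Q^{-1}p-Lz).$$
This operator is always maximally monotone, as the sum of a maximally monotone
operator and a bounded skew one (see \cite{bac}). Hence the \emph{set of
multipliers} $\Lambda=\{p:(z,p)\in Z\text{ for some }z\}$ is convex. It is the
set of zeros of the \emph{dual operator} (cf.\ \cite{at})
$$Mp=N_Q^{-1}p-L(A+D)^{-1}(-L^*p)=\{w:(0,w)\in K(z,p)\text{ for some }z\}.$$

\section{A penalty term-based dual trajectory}\label{s2}

Let $R:\GG\to\GG$ be $\kappa$-strongly monotone and $\rho$-Lipschitz
continuous, with $\kappa>0$ and $R0=0$. We assume that the strong limit
\begin{equation}\label{R0}
R_0p=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}R(\varepsilon p)
\end{equation}
exists for every $p\in\GG$. Then $R_0$ is also $\kappa$-strongly monotone and
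$\rho$-Lipschitz continuous. Throughout the paper the penalty operator is
$$B=L^*\circ E\circ L,\qquad\text{where }E=(R+N_Q^{-1})^{-1}.$$
As the inverse of a maximally and $\kappa$-strongly monotone operator, $E$ is
everywhere defined and $\kappa$-cocoercive. We have $e=Eq$ if and only if
$e\in N_Q(q-Re)$, so that $\zer E=Q$. The inequality
$\ip{x-x'}{Bx-Bx'}\ge\kappa\|ELx-ELx'\|^2$ shows that $\zer B=C$ and that $B$
is $\mu$-cocoercive with $\mu:=\kappa/\|L\|^2$.

\begin{remark}
(i) For $R=\id$, $B$ is the gradient of the quadratic penalty
$\frac12d^2(L\,\cdot,Q)$. This covers linear equations and inequalities, sums
of squared distances and, for $L=\id$, the example $\frac12d^2(\cdot,C)$ of
\cite{bc} with an arbitrary closed convex set $C$.

(ii) In general $B$ is not a gradient. Every nonzero linear cocoercive $B$ with
closed range is obtained by taking $\GG=\ran B$, $L$ the orthogonal projection
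onto $\GG$, $Q=\{0\}$ and $R=(B|_\GG)^{-1}$.
\end{remark}

The following assumption on the parameters is in force from now on:
\begin{enumerate}
\item[(H1)] $\lambda,\beta:[0,+\infty)\to(0,+\infty)$ are continuous,
$\lambda\notin L^1([0,+\infty))$, $\beta$ is nondecreasing and unbounded, and
$\limsup_{t\to+\infty}\lambda(t)\beta(t)<2\mu$.
\end{enumerate}
It implies that $\lambda$ and $\omega:=\lambda/\beta$ tend to $0$. By
\cite[Section 2]{bc}, for continuous positive parameters \eqref{ds} has a
unique locally absolutely continuous global solution $x$. Resolvents are
nonexpansive and satisfy
$$\|J_{\gamma A}\zeta-J_{\gamma'A}\zeta\|\le\delta^{-1}|\gamma-\gamma'|\,
\|\zeta-J_{\delta A}\zeta\|\qquad\forall\gamma,\gamma'\ge\delta>0$$
(see the same section). Hence $(\gamma,\zeta)\mapsto J_{\gamma A}\zeta$ is
locally Lipschitz continuous and $x$ is of class $C^1$.

\begin{definition}
The \emph{dual trajectory} of \eqref{ds} is $u(t)=\beta(t)ELx(t)$.
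\end{definition}

Thus $\beta Bx=L^*u$, and for $L=\id$ the dual trajectory is the penalty term
itself. We put $y=x+\dot x$ and often omit the argument $t$. The system
\eqref{ds} then reads
\begin{equation}\label{incl}
-\frac{\dot x}{\lambda}-Dx-L^*u\in Ay,\qquad u\in N_Q\big(Lx-R(u/\beta)\big).
\end{equation}

\begin{lemma}\label{fitz}
Suppose that $C\ne\HH$ and $N_C=L^*\circ N_Q\circ L$, the latter being
automatic for $L=\id$. Then $(H_{fitz})$ holds if and only if
$\int_0^{+\infty}\omega(t)\,dt<+\infty$.
\end{lemma}

\begin{proof}
Let $z\in C$, $q\in N_Q(Lz)$ and $p=L^*q$, so that $\sigma_C(p)=\ip{z}{p}$. For
$\zeta=z+\frac\mu2p$ we have $\|B\zeta\|\le\frac12\|p\|$, hence
$$\varphi_B(z,p)-\sigma_C(p)\ge\ip{\zeta-z}{p-B\zeta}\ge\tfrac\mu4\|p\|^2.$$
For arbitrary $c\in C$ and $\zeta\in\HH$, the vector $e=EL\zeta$ belongs to
$N_Q(L\zeta-Re)$. Therefore
$$\ip{c-\zeta}{B\zeta}+\ip{\zeta-z}{p}=\ip{Lc-L\zeta}{e}+\ip{L\zeta-Lz}{q}
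\le\ip{Re}{q-e}\le\frac{\rho^2}{4\kappa}\|q\|^2.$$
Applying both bounds to $q/\beta(t)$, we see that the integrand in $(H_{fitz})$
lies between $\frac\mu4\|p\|^2\omega$ and $\frac{\rho^2}{4\kappa}\|q\|^2\omega$.
Finally, $\ran N_C\neq\{0\}$ because $C\ne\HH$.
\end{proof}

\section{Convergence of the dual trajectories}\label{s3}

Three lemmas prepare the main result. Choose $t_0>0$ such that
$\lambda\beta\le2\mu$ and $\lambda\le\eta/3$ on $[t_0,+\infty)$. There
$\lambda^2\|L\|^2\le2\kappa\omega$, and Young's inequality gives, for
$h,d\in\HH$ and $q\in\GG$,
\begin{equation}\label{young}
2\lambda|\ip{Lh}{q}|\le\tfrac43\|h\|^2+\tfrac32\kappa\omega\|q\|^2,\qquad
2\lambda\big(\eta\|d\|^2+\ip{h}{d}\big)\ge-\tfrac16\|h\|^2.
\end{equation}
We start, as in \cite{bc}, from the derivative of $\|x-z\|^2$. The terms of
order $\omega$, which $(H_{fitz})$ treats as an integrable error, now have to
be kept, since they determine the limit of $u$.

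\begin{lemma}\label{l1}
Let $(v,w)\in K(z,p)$. There is a continuous function $\varepsilon_p$, tending
to $0$ at $+\infty$, such that for $t\ge t_0$
\begin{align}\label{e1}
\frac{d}{dt}\|x-z\|^2+\frac12\|\dot x\|^2+\frac\kappa4\omega\|u-p\|^2
\le{}&\omega\big(2\ip{R_0p}{p-u}+\varepsilon_p\big)\nonumber\\
&+2\lambda\big(\ip{z-y}{v}+\ip{p-u}{w}\big).
\end{align}
Consequently, for some constant $c_p$ and all $t\ge t_0$,
\begin{equation}\label{e2}
\frac{d}{dt}\|x-z\|^2+\frac12\|\dot x\|^2+\frac\kappa8\omega\|u-p\|^2
\le c_p\omega+2\lambda\big(\ip{z-y}{v}+\ip{p-u}{w}\big).
\end{equation}
If $Z\ne\emptyset$ and $x$ is bounded, then $\dot x$, $y$ and $\omega\|u\|^2$
are bounded.
\end{lemma}

\begin{proof}
We have $v-Dz-L^*p\in Az$ and $p\in N_Q(Lz+w)$. By \eqref{incl} and the
monotonicity of $A$,
\begin{equation}\label{monA}
\ip{x-z+\dot x}{\dot x+\lambda(Dx-Dz)+\lambda L^*(u-p)}\le\lambda\ip{z-y}{v}.
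\end{equation}
The monotonicity of $N_Q$ and the strong monotonicity of $R$ give
$$\ip{L(x-z)}{u-p}\ge\ip{R(u/\beta)+w}{u-p}
\ge\frac\kappa\beta\|u-p\|^2+\ip{R(p/\beta)+w}{u-p}.$$
Multiply \eqref{monA} by $2$ and insert this estimate. Then use the
cocoercivity of $D$ and \eqref{young} with $h=\dot x$, $q=u-p$, $d=Dx-Dz$. The
result is
\begin{align*}
\frac{d}{dt}\|x-z\|^2+\frac12\|\dot x\|^2+\frac\kappa2\omega\|u-p\|^2
\le{}&2\omega\ip{\beta R(p/\beta)}{p-u}\\
&+2\lambda\big(\ip{z-y}{v}+\ip{p-u}{w}\big).
\end{align*}
Young's inequality yields \eqref{e1} with
$\varepsilon_p=\frac4\kappa\|\beta R(p/\beta)-R_0p\|^2$, and then \eqref{e2}.
For the last statement, take $(z,p)\in Z$ and $(v,w)=0$ in \eqref{e2} and use
$|\frac{d}{dt}\|x-z\|^2|\le2\|x-z\|\|\dot x\|$.
\end{proof}

The appropriate weight for the dual trajectory is $\omega$. For a continuous
function $f$ and $t>0$ we write
$$\Omega(t)=\int_0^t\omega(s)\,ds,\qquad
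\bar f(t)=\frac1{\Omega(t)}\int_0^t\omega(s)f(s)\,ds.$$

\begin{lemma}\label{l2}
If $\Omega(t)\to+\infty$, then, whenever $(v,w)\in K(z,p)$,
$$\liminf_{t\to+\infty}\big(\ip{z-\bar y(t)}{v}+\ip{p-\bar u(t)}{w}\big)\ge0.$$
\end{lemma}

\begin{proof}
Put $h=\|x-z\|^2$. Dividing \eqref{e2} by $\beta$ and integrating, we get
$$\int_{t_0}^t\frac{\dot h}{\beta}\le c_p\int_{t_0}^t\frac\omega\beta
+2\int_{t_0}^t\omega\big(\ip{z-y}{v}+\ip{p-u}{w}\big).$$
Since $1/\beta$ is positive and nonincreasing, the second mean value theorem
shows that the left-hand side equals $(h(t')-h(t_0))/\beta(t_0)$ for some
$t'\in[t_0,t]$. It is thus bounded from below. Moreover,
$\int_{t_0}^t\omega/\beta=o(\Omega(t))$. Division by $\Omega(t)$ finishes the
proof.
\end{proof}

The next rate is known for constant parameters \cite{bc-km}. In our situation
$\|\dot x\|$ is not known to be monotone or square integrable, so a different
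argument is needed.

\begin{lemma}\label{l3}
Suppose that $Z\ne\emptyset$, that $x$ is bounded and that
\begin{equation}\label{reg}
\lambda,\beta\text{ are of class }C^1\quad\text{and}\quad
|\dot\lambda|/\lambda+\dot\beta/\beta=O(1/t).
\end{equation}
Then $\|\dot x(t)\|=O(t^{-1/2})$ as $t\to+\infty$.
\end{lemma}

\begin{proof}
The functions $d=Dx$, $u$, $y$ and $\dot x=y-x$ are locally Lipschitz
continuous, hence differentiable almost everywhere. Compare \eqref{incl} at the
times $t$ and $t+\delta$ by monotonicity, divide by $\delta^2$ and let
$\delta\to0$. For almost every $t$ this gives
\begin{gather*}
\Big\langle\dot x+\ddot x,\ \ddot x-\frac{\dot\lambda}{\lambda}\dot x
+\lambda\dot d+\lambda L^*\dot u\Big\rangle\le0,\\
\ip{L\dot x}{\dot u}\ge\frac\kappa\beta\|\dot u\|^2
-\rho\frac{\dot\beta}{\beta^2}\|u\|\|\dot u\|.
\end{gather*}
In the second line we split the increment of $R(u/\beta)$ into the increments
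due to $u$ and to $\beta$. Likewise, $\ip{\dot x}{\dot d}\ge\eta\|\dot d\|^2$.
By \eqref{young}, applied to $\ddot x$, $\dot u$ and $\dot d$, we have for
almost every $t\ge t_0$
$$\frac{d}{dt}\|\dot x\|^2+\frac12\|\ddot x\|^2+\frac\kappa2\omega\|\dot u\|^2
\le2\frac{\dot\lambda}{\lambda}\ip{\dot x+\ddot x}{\dot x}
+2\rho\,\omega\frac{\dot\beta}{\beta}\|u\|\|\dot u\|.$$
By Lemma \ref{l1}, $\dot x$ and $\omega\|u\|^2$ are bounded. Hence \eqref{reg}
and Young's inequality provide $c_1>0$ with
$$\frac{d}{dt}\|\dot x\|^2+\frac14\|\ddot x\|^2\le\frac{c_1}{t}\|\dot x\|^2+\frac{c_1}{t^2}.$$
Let $k=c_1+2$ and $F=\|\dot x\|^2-\frac kt\ip{x}{\dot x}$, so that
$F=\|\dot x\|^2+O(1/t)$. For a suitable constant $c_2$,
$$\dot F\le-\frac2t\|\dot x\|^2-\frac14\|\ddot x\|^2+\frac kt\|x\|\|\ddot x\|
+\frac{c_1+k\|x\|\|\dot x\|}{t^2}\le-\frac2tF+\frac{c_2}{t^2}.$$
Thus $\frac{d}{dt}(t^2F)\le c_2$, and $\|\dot x\|^2=O(1/t)$ follows.
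\end{proof}

The convergence theorem uses the following hypotheses:
\begin{enumerate}
\item[(H2)] $Z\ne\emptyset$, and either $M$ is maximally monotone or $x$ is bounded;
\item[(H3)] $\int_0^{+\infty}\lambda(t)/\beta(t)\,dt=+\infty$.
\end{enumerate}

\begin{remark}
(a) In the setting of Lemma \ref{fitz}, (H3) is the negation of $(H_{fitz})$.

(b) Maximality of $M$ is the dual counterpart of the maximality of $A+N_C$
required in \cite{bc}. We do not need the latter. By the sum theorem, $M$ is
maximal if, for instance, $L=\id$ and $A+D$ is surjective.

(c) If $\dom A$ is bounded, then so is $x$, because $\dot x+x\in\dom A$. The
same holds if $Z\neq\emptyset$, $L=\id$ and $C$ is bounded. Indeed, for
$(z,p)\in Z$ and $t\ge t_0$, \eqref{e2} shows that $\|x-z\|$ can increase only
while $\|u-p\|^2\le8c_p/\kappa$. At such times $x\in C+R(u/\beta)$ lies in a
fixed bounded set.
\end{remark}

\begin{theorem}\label{main}
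Assume {\rm(H1)--(H3)}. There is a unique $p^*\in\Lambda$ such that
\begin{equation}\label{sel}
\ip{R_0p^*}{p-p^*}\ge0\quad\forall p\in\Lambda.
\end{equation}
For $R=\id$ it is the element of least norm of $\Lambda$. Furthermore:
\begin{itemize}
\item[(i)] $\bar u(t)$ converges strongly to $p^*$, and in fact
$$\lim_{t\to+\infty}\frac1{\Omega(t)}\int_0^t\omega(s)\|u(s)-p^*\|^2\,ds=0;$$
\item[(ii)] every weak sequential cluster point $z^*$ of $\bar x$ satisfies
$(z^*,p^*)\in Z$;
\item[(iii)] if $x$ is bounded, \eqref{reg} holds and
$\sqrt t\,\lambda(t)/\beta(t)\to+\infty$, then $u(t)$ converges strongly to
$p^*$, and every weak sequential cluster point $z^*$ of $x$ satisfies
$(z^*,p^*)\in Z$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $(z,p)\in Z$. Integrating \eqref{e1} with $(v,w)=0$ and using (H3), we
obtain
\begin{equation}\label{mean}
\frac1{\Omega(t)}\int_0^t\Big(\frac12\|\dot x\|^2+\frac\kappa4\omega\|u-p\|^2\Big)
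\le2\ip{R_0p}{p-\bar u(t)}+o(1).
\end{equation}
By Jensen's inequality the left-hand side is at least
$\frac\kappa4\|\bar u(t)-p\|^2$. Hence $\bar u$ is bounded. Let
$\bar u(t_n)\rightharpoonup q$, where $t_n\to+\infty$.

We claim that $q\in\Lambda$. Lemma \ref{l2} with $v=0$ gives $\ip{p-q}{w}\ge0$
for all $(p,w)\in\gr M$. If $M$ is maximally monotone, the claim follows from
\eqref{minty}. If instead $x$ is bounded, then so is $\bar y$, and we may assume
that $\bar y(t_n)\rightharpoonup\zeta$. Lemma \ref{l2} and \eqref{minty}, now
applied to $K$, give $(\zeta,q)\in Z$.

Passing to the limit in \eqref{mean}, we find $\ip{R_0p}{p-q}\ge0$ for all
$p\in\Lambda$. As $\Lambda$ is convex, we may replace $p$ by $q+\delta(p-q)$,
divide by $\delta$ and let $\delta\downarrow0$. Thus $q$ solves \eqref{sel}. By
the strong monotonicity of $R_0$ there is no other solution. Hence
$\bar u(t)\rightharpoonup p^*:=q$. For $p=p^*$ the right-hand side of
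\eqref{mean} therefore tends to $0$, which proves (i).

(ii) We have also shown that $\int_0^t\|\dot x\|^2=o(\Omega(t))$. Since
$\omega$ is bounded,
$$\|\bar y(t)-\bar x(t)\|^2\le\frac1{\Omega(t)}\int_0^t\omega\|\dot x\|^2\to0.$$
The statement follows from (i), Lemma \ref{l2} and \eqref{minty}.

(iii) By Lemma \ref{l3}, $\|\dot x\|=o(\omega)$. Hence $y-x\to0$ and
$\frac{d}{dt}\|x-z\|^2=o(\omega)$ for every $z$. Dividing \eqref{e1}, with
$(v,w)=0$, by $\omega$ gives
$$\frac\kappa4\|u(t)-p\|^2\le2\ip{R_0p}{p-u(t)}+o(1)\quad\forall p\in\Lambda.$$
In particular, $u$ is bounded. Dividing \eqref{e2} by $\lambda$ gives
$$\liminf_{t\to+\infty}\big(\ip{z-x(t)}{v}+\ip{p-u(t)}{w}\big)\ge0
\quad\text{whenever }(v,w)\in K(z,p).$$
So all weak sequential cluster points of $(x,u)$ lie in $Z$. By \eqref{sel},
$\limsup_{t\to+\infty}\ip{R_0p^*}{p^*-u(t)}\le0$, and the first inequality with
$p=p^*$ yields $u(t)\to p^*$.
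\end{proof}

\begin{remark}
(a) The theorem also selects among the \emph{primal} solutions. Let $\HH=\R^2$,
$A(\xi,s)=(-s,\xi)$, $D=0$, $L(\xi,s)=s$, $Q=\{0\}$ and $R=\id$. Every feasible
point $(\xi,0)$ is a solution, with multiplier $-\xi$. The trajectories are
bounded, by \eqref{e1} with $(z,p)=0$. Under (H3), statement (ii) therefore
gives $\bar x(t)\to0$ for every $x_0$.

(b) Assumption \eqref{R0} cannot be dropped, so the theorem does not extend to
all cocoercive penalties. In $\R^2$ take $L=\id$, $Q=\{0\}$, $D=0$ and
$A=N_\Delta-(1,1)$, where $\Delta$ is the diagonal. Let
$R^{-1}(x_1,x_2)=B(x_1,x_2)=(x_1+g(x_1),x_2-g(x_2))$, where $g(0)=0$ and
$\Lip g\le\frac12$. For $x_0=0$ we get $x=(s,s)$ with
$\dot s=\lambda(1-\beta s)$, independently of $g$, and $0<s(t)\to0$. The case
$g=0$ of the theorem shows that $\beta s\to1$ in quadratic mean. Since
$u_1-u_2=2\beta g(s)$, the mean $\bar u$ diverges if $g(s)/s$ equals $1/8$ and
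$-1/8$ alternately on sufficiently long ranges of $s$.

(c) Statements (i) and (ii) also hold, with sums in place of integrals, for the
algorithm $x_{n+1}=J_{\lambda_nA}(x_n-\lambda_nDx_n-\lambda_n\beta_nBx_n)$ of
\cite{bc-svva}. In \eqref{monA} put $x=x_n$, $y=x_{n+1}$, $\dot x=y-x$ and use
$2\ip{y-z}{y-x}=\|y-z\|^2-\|x-z\|^2+\|y-x\|^2$. Eventually
$\lambda_n\beta_n\le2\mu\delta^2$ with some $\delta<1$. The bounds in
\eqref{young} can then be replaced by
$\delta(\|h\|^2+2\kappa\omega_n\|q\|^2)$ and $-\lambda_n\|h\|^2/(2\eta)$. This
gives Lemma \ref{l1} with other positive constants, and Lemma \ref{l2} follows
by Abel summation.
\end{remark}

\section{Sharpness of the conditions on the parameters}\label{s4}

In this section $D=0$, $Q=\{0\}$, $R=\id$ and $L$ is a coordinate projection.
Thus $B$ is an orthogonal projection, $\mu=1$ and $u=\beta Lx$. We call a
maximally monotone operator $A$ \emph{regular} if $\dom A$ is bounded, $A+N_C$
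is maximally monotone and $Z\ne\emptyset$. Such an operator satisfies both (H2)
and the assumptions on $A$ made in \cite{bc}. We write
$\tau(t)=\int_0^t\lambda(s)\,ds$.

The first result shows that (H3) is necessary for every choice of parameters
satisfying (H1), whichever weight is used for averaging.

\begin{theorem}\label{plane}
Assume {\rm(H1)} and $\int_0^{+\infty}\lambda/\beta<+\infty$. Let
$\vartheta\ge0$ be locally integrable with $\int_0^{+\infty}\vartheta=+\infty$.
For $\HH=\R^2$ and $L(\xi,s)=s$ there are a regular operator $A$ and a point
$x_0$ such that $x(t)$ converges to a solution of \eqref{vi}, while
$$\liminf_{t\to+\infty}\frac{\int_0^t\vartheta u}{\int_0^t\vartheta}\le-\frac14,\qquad
\limsup_{t\to+\infty}\frac{\int_0^t\vartheta u}{\int_0^t\vartheta}\ge\frac14.$$
\end{theorem}

\begin{proof}
We use $\tau$ as the time variable and denote derivatives by primes. Then
$\int_0^{+\infty}d\tau/\beta<+\infty$, and \eqref{ds} becomes
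$-x'-\beta Bx\in Ay$ with $y=x+\lambda x'$. Fix $k\ge1$ with $\lambda\le k$ and
$\lambda\beta\le k$ everywhere.

\emph{Step 1: comparison functions.} Let $\psi'=1-\beta\psi$ and
$\psi(0)=1/\beta(0)$. On $[0,\tau_1]$ the constant $1/\beta(\tau_1)$ is a
subsolution, so $\psi\ge1/\beta$. Hence $\psi$ is nonincreasing. It is
integrable, since $\psi=(1-\psi')/\beta\le1/\beta-\psi'/\beta(0)$. Therefore
the series
$$\Pi(\tau)=156\,k\,e^{2+2k}\sum_{j\ge0}2^j\psi(2^j-1)\,e^{-\tau/2^j}$$
converges. Its sum is log-convex, decreases to $0$ and satisfies
$0<-\Pi'\le\Pi$. Keeping only the term with $2^j-1\le\tau<2^{j+1}-1$, we get
$-\Pi'(\tau+2k)\ge156k\psi(\tau)$.

The function $\gamma=\sqrt\Pi$ is log-convex, hence convex. Define $f$ on
$(0,\gamma(0)]$ by $2f(\gamma)=-\gamma'$. Then $f(\xi)/\xi$ is positive,
nondecreasing and at most $1/4$. Since $\gamma f(\gamma)=-\Pi'/4$,
\begin{equation}\label{room}
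\tfrac1{13}\,\xi f(\xi)\ge3k\psi(\tau)\qquad\text{for }\gamma(\tau+2k)\le\xi\le\gamma(0).
\end{equation}

\emph{Step 2: the operator.} Let $h\in C^2(0,+\infty)$, to be chosen in Step 4,
satisfy
\begin{equation}\label{hcond}
|h(\xi)|\le1,\qquad|\xi h'(\xi)|\le1,\qquad|\xi^2h''(\xi)|\le1.
\end{equation}
On the open set $U=\{(\xi,s):0<\xi<\gamma(0),\ |s|<\frac1{13}\xi f(\xi)\}$ put
$$G(\xi,s)=\big(f(\xi)+sh'(\xi),\,-h(\xi)\big).$$
Its first component satisfies $f(\xi)/2<G_1(\xi,s)<2f(\xi)$. Let
$(\xi,s),(\zeta,r)\in U$ with $d=\xi-\zeta\ge0$. The inner product of
$(\xi,s)-(\zeta,r)$ and $G(\xi,s)-G(\zeta,r)$ equals
$$d\big(f(\xi)-f(\zeta)\big)+s\big[h(\zeta)-h(\xi)+dh'(\xi)\big]
+r\big[h(\xi)-h(\zeta)-dh'(\zeta)\big].$$
The first term is at least $d^2f(\xi)/\xi$. By Taylor's formula both brackets
have modulus at most $d^2/(2\zeta^2)$. The first one also has modulus at most
$3$. Distinguishing $\zeta\ge\xi/2$ from $\zeta<\xi/2$, we bound it by
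$12d^2/\xi^2$. As $f(\zeta)/\zeta\le f(\xi)/\xi$, the whole expression is at
least $(1-\frac{12}{13}-\frac1{26})d^2f(\xi)/\xi\ge0$. Thus $G$ is monotone.

Let $A$ be the sum of a maximally monotone extension of $G$ and the normal cone
of a closed ball containing $U$. Since $U$ is open and meets $C$, the operators
$A$ and $A+N_C$ are maximal by the sum theorem. Since $G$ is continuous, $A=G$
on $U$. As $\xi\downarrow0$, the vectors $G(\xi,0)$ have a cluster point of the
form $(0,-p)$, which belongs to $A(0,0)$. So the origin is a solution with
multiplier $p$, and $A$ is regular.

\emph{Step 3: the trajectory.} By \eqref{room} and $\lambda\le k\psi$, the point
$y_0=(\gamma(k),\lambda(0)h(\gamma(k)))$ lies in $U$. Let
$x_0=y_0+\lambda(0)G(y_0)$ and write $x=(\xi,s)$, $y=(y_1,y_2)$. Then $s(0)=0$,
$y(0)=y_0$ and
$$\gamma(k)\le\xi(0)<\gamma(k)-k\gamma'(k)\le\gamma(0).$$
As long as $y$ stays in $U$, we have $\xi'=-G_1(y)$ and $s'=h(y_1)-\beta s$.
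Consequently $|s|\le\psi$ and
$$|y_2|=|(1-\lambda\beta)s+\lambda h(y_1)|\le2k\psi.$$
Further, $y_1\le\xi\le\xi(0)$, so $\xi'\ge-2f(\xi)$ and, by comparison,
$\xi\ge\gamma(\tau+k)$. The convexity of $\gamma$ gives
$$y_1+2kf(y_1)\ge\xi\ge\gamma(\tau+k)\ge\gamma(\tau+2k)+2kf(\gamma(\tau+2k)),$$
hence $y_1\ge\gamma(\tau+2k)$. By \eqref{room}, on bounded time intervals these
estimates confine $y$ to a compact subset of $U$. Being continuous, $y$ never
leaves $U$.

Finally, $\xi\le(1+k)y_1$ implies $\xi'\le-\frac12f(\xi/(1+k))$. The solution
$\Gamma$ of the corresponding equation with $\Gamma(0)=\gamma(0)$ decreases to
$0$. We have obtained bounds which do not depend on $h$:
\begin{equation}\label{unif}
\gamma(\tau+2k)\le y_1\le\xi\le\Gamma(\tau),\qquad|s|\le\psi,\qquad|u|\le\beta\psi.
\end{equation}
In particular, $x$ converges to the origin.

\emph{Step 4: the choice of $h$.} Put $\delta=1/\beta(0)$ and suppose that
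$h(y_1)=1$ during a time interval $[S,T]$. We have $s(S)\ge-\delta$, and
$s'\ge1$ while $s\le0$. Hence $s\ge0$ on $[S+\delta,T]$. For
$\tau_1\in[S+2\delta,T]$ we then have $s'\ge1-\beta(\tau_1)s$ on
$[\tau_1-\delta,\tau_1]$, which gives $u(\tau_1)\ge1-e^{-1}>1/2$. By symmetry,
$u<-1/2$ on $[S+2\delta,T]$ if $h(y_1)=-1$ on $[S,T]$.

We choose $S_1<T_1<S_2<\cdots$ inductively and require $h=(-1)^n$ on
$[\gamma(T_n+2k),\Gamma(S_n)]$. By \eqref{unif}, $(-1)^nu>1/2$ on
$[S_n+2\delta,T_n]$, and the contribution of earlier times to
$\int\vartheta u\,dt$ is bounded independently of $h$ and $T_n$. We can thus
take $T_n$ so large that the $\vartheta$-mean of $(-1)^nu$ up to $T_n$ is at
least $1/4$. Next we take $S_{n+1}$ so large that
$\Gamma(S_{n+1})/\gamma(T_n+2k)$ is below a small absolute constant. In the
resulting gap $h$ can pass from $(-1)^n$ to $(-1)^{n+1}$ as a function of
$\log\xi$ with first and second derivatives bounded by $1/2$. Then
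\eqref{hcond} holds.
\end{proof}

For the parameters \eqref{power}, Theorem \ref{main}(iii) applies when
$a+b<1/2$ and Theorem \ref{plane} when $a+b>1$. In the remaining range
averaging cannot be avoided.

\begin{theorem}\label{delay}
Let $\lambda,\beta$ be given by \eqref{power} with $1/2\le a+b\le1$. There are a
separable Hilbert space $\HH$, a coordinate projection $L:\HH\to\R^2$ and a
regular operator $A$ such that, for $x_0=0$, $u(t)$ has no limit as
$t\to+\infty$.
\end{theorem}

\begin{proof}
The first constrained coordinate will send pulses into transport equations. The
pulses reach the second constrained coordinate much later, when $\beta$ is
large, and disturb its multiplier estimate. Notice that $a<1$ and
$\lambda\beta\le1$.

\emph{Step 1: the operator.} Let $\ell_n>0$ and let $g_n:\R\to\R$ satisfy
$g_n(0)=0$ and $\sum_n(\Lip g_n)^2\le2$. Put
$\mathcal K=\bigoplus_{n\ge1}L^2(0,\ell_n)$, $\HH=\R\times\R\times\mathcal K$
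and $L(r,s,\xi)=(r,s)$. Denote by $\partial$ the derivative in the space
variable $\sigma$. Consider the triples $(r,s,\xi)$ with
$\xi_n\in H^1(0,\ell_n)$, $\xi_n(0)=g_n(r)$ and $\partial\xi\in\mathcal K$. The
outflow $\pi=(\xi_n(\ell_n))_n$ is square summable, since
$\pi_n^2=g_n(r)^2+2\ip{\xi_n}{\partial\xi_n}$. On these triples define
$$A_0(r,s,\xi)=\Big\{(r-1,\,-\phi,\,\partial\xi):\
\tfrac12\|\pi\|^2(1-\phi)-s\in N_{[0,1]}(\phi)\Big\}.$$
Let $\Delta$ denote differences between two points of the graph. We apply the
identity
$$(m^2e-m'^2e')(e-e')=(me-m'e')^2-ee'(m-m')^2$$
to the two values of $m=\|\pi\|$ and $e=1-\phi\in[0,1]$. Together with the
monotonicity of $N_{[0,1]}$ it gives
$-\Delta s\,\Delta\phi\ge-\frac12\|\Delta\pi\|^2$. Integration by parts gives
$\ip{\Delta\xi}{\partial\Delta\xi}\ge\frac12\|\Delta\pi\|^2-(\Delta r)^2$. Hence
$A_0$ is monotone.

The inclusion $(v_1,v_2,\zeta)\in(\id+A_0)(r,s,\xi)$ can be solved successively.
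First $r=(v_1+1)/2$. Next we solve $\xi_n+\partial\xi_n=\zeta_n$ with
$\xi_n(0)=g_n(r)$. Summability follows from
$\|\xi_n\|^2+\|\partial\xi_n\|^2+\pi_n^2=\|\zeta_n\|^2+g_n(r)^2$. Finally
$s=v_2+\phi$, where $\phi$ solves
$\frac12\|\pi\|^2-v_2\in(1+\frac12\|\pi\|^2)\phi+N_{[0,1]}(\phi)$. By Minty's
theorem $A_0$ is maximal.

For $r=s=0$ the value $\phi=1$ is always admissible. Thus
$(A_0+N_C)(0,0,\xi)=\R^2\times\{\partial\xi\}$, with the boundary conditions
$\xi_n(0)=0$, and the same argument shows that $A_0+N_C$ is maximal. Its only
zero is the origin, and $\Lambda=\{1\}\times[0,1]$. So $p^*=(1,0)$.

\emph{Step 2: the first coordinate.} Let $x=(r,s,\xi)$ be the trajectory for
$A_0$ with $x_0=0$, and write $y=(\hat r,\hat s,\hat\xi)$. The function $r$ does
not depend on $(\ell_n,g_n)$. With $e=(1+\beta)r-1$ we have
$$\dot r=-\frac{\lambda e}{1+\lambda},\qquad
\dot e=\frac{\dot\beta}{1+\beta}(1+e)-\frac{\lambda(1+\beta)}{1+\lambda}\,e.$$
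In the last equation the first coefficient is $O(1/t)$, while the second is
equivalent to $t^{b-a}$, with $a-b<1$. Hence $e\to0$ and $\beta\hat r\to1$.

\emph{Step 3: one pulse.} Fix $k>2$ with
$$kb\ge1-a\qquad\text{and}\qquad k(1-2a)\le2(1-a).$$
If $a\ge1/2$, any large $k$ will do. If $a<1/2$, take $k=(1-a)/(\frac12-a)$;
this is where $a+b\ge1/2$ is used. For a large number $\theta$ set
$$T=\theta^k,\qquad W=\tau(\theta),\qquad\ell=\tau(T),\qquad\alpha=\beta(T)^{-1/2},$$
$$g(r)=\alpha\min\big\{1,\max\{0,4\beta(\theta)r-1\}\big\}.$$
Below, $c$ stands for positive constants independent of $\theta$. By the choice
of $k$,
$$\alpha^2W\le c,\qquad\int_0^{2T}\lambda^2\le cW^2,$$
and both $\Lip g$ and $W/\ell$ tend to $0$ as $\theta\to+\infty$. By Step 2, for
large $\theta$ the inflow $j(t)=g(\hat r(t))\in[0,\alpha]$ equals $\alpha$ on
$[\theta/2,\theta]$ and vanishes for $t\ge5^{1/b}\theta$. Therefore
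$m:=\int_0^{+\infty}\lambda j$ satisfies $\alpha W/c\le m\le c\alpha W$.

We drop the index $n$. The component with data $(\ell,g)$ satisfies
$\hat\xi+\lambda\partial\hat\xi=\xi$ and $\hat\xi(t,0)=j(t)$, that is,
$$\dot\xi+\xi=\hat\xi,\qquad
\hat\xi(t,\sigma)=j(t)e^{-\sigma/\lambda}
+\frac1\lambda\int_0^\sigma e^{-(\sigma-\sigma')/\lambda}\xi(t,\sigma')\,d\sigma'.$$
Solve this linear equation for all $\sigma>0$, with $\xi(0,\cdot)=0$, in the
space $L^\infty\cap L^1((1+\sigma^2)d\sigma)$. The restriction of the solution
to $(0,\ell)$ is our component. The map $\xi\mapsto\hat\xi$ preserves the bounds
$0\le\xi\le\alpha$. Picard iteration in
$\xi(t)=\int_0^te^{t'-t}\hat\xi(t')\,dt'$ therefore gives
$0\le\xi,\hat\xi\le\alpha$.

Put $V(t)=\int_0^{+\infty}(\sigma-\tau(t))^2\xi\,d\sigma$. The kernel
$\lambda^{-1}e^{-\sigma/\lambda}$ has moments $1$, $\lambda$ and $2\lambda^2$,
so that
$$\int_0^{+\infty}\xi\,d\sigma=\int_0^t\lambda j,\qquad
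\dot V=2\lambda^2\int_0^t\lambda j+\lambda j\big((\tau-\lambda)^2+\lambda^2\big).$$
Since $\tau\le cW$ on the support of $j$,
\begin{equation}\label{var}
V(t)\le m\Big(2\int_0^t\lambda^2+cW^2\Big).
\end{equation}
Let $\nu(t)=\int_0^\ell\xi\,d\sigma$. We have $\nu\le\min\{\alpha\tau,m\}$, and
$\nu\le V/(\tau-\ell)^2$ when $\tau>\ell$. As $\int_0^t\lambda^2\le\tau(t)$ and
$\|\xi\|^2_{L^2(0,\ell)}\le\alpha\nu$, it follows that
\begin{equation}\label{norm}
\|\xi(t)\|^2_{L^2(0,\ell)}\le\min\{\alpha^2\tau(t),c\},\qquad
\lim_{t\to+\infty}\|\xi(t)\|_{L^2(0,\ell)}=0.
\end{equation}

By \eqref{var} there is $N$, independent of $\theta$, with $V\le mN^2W^2/4$ on
$[0,2T]$. Define $I=[t_-,t_+]$ by $\tau(t_\pm)=\ell\pm NW$. For large $\theta$
we have $I\subseteq[T/2,2T]$ and $j=0$ on $[t_-,+\infty)$. Chebyshev's
inequality gives $\nu(t_-)\ge3m/4$ and $\nu(t_+)\le m/4$. Since
$\dot\nu=-\lambda\hat\xi(t,\ell)$ on $I$ and $\int_I\lambda=2NW$,
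\begin{equation}\label{out}
\int_I\lambda(t)\hat\xi(t,\ell)\,dt\ge\frac m2\ge\frac\alpha c\int_I\lambda(t)\,dt.
\end{equation}

\emph{Step 4: infinitely many pulses.} Apply Step 3 to a sequence
$\theta_n\to+\infty$, obtaining $\ell_n,g_n,\alpha_n,I_n$. We choose this
sequence together with times $t_n$, starting from $t_1=0$. Given $t_n$, take
$\theta_n$ so large that $(\Lip g_n)^2\le2^{-n}$ and
$\alpha_n^2\tau(t_n)\le2^{-n}$. By \eqref{norm} there is $t_{n+1}>t_n+1$ such
that $\|\xi_n(t)\|^2\le2^{-n}$ outside $[t_n,t_{n+1}]$. Hence $\xi$ is bounded
in $\mathcal K$. The second coordinate satisfies
\begin{equation}\label{second}
\dot s=\lambda(\phi-\beta s),\qquad
\tfrac12\|\pi\|^2(1-\phi)-\hat s\in N_{[0,1]}(\phi),\qquad\pi_n=\hat\xi_n(t,\ell_n).
\end{equation}
In particular $0\le s\le1$. So $x$ is bounded, and by Lemma \ref{l1} so is $y$.

Let $A$ be the sum of $A_0$ and the normal cone of a closed ball, centred at
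$0$, which contains the range of $y$. The trajectory does not change. Neither
does $\Lambda$, since $\partial\xi_n+\delta\xi_n=0$ with $\delta\geq0$ and
$\xi_n(0)=0$ force $\xi_n=0$. By the sum theorem $A$ is regular.

\emph{Step 5: divergence.} Suppose that $u(t)$ converges. By Theorem
\ref{main}(i) its limit is $p^*=(1,0)$, hence $\beta s\to0$. Denote by
$[\,\cdot\,]_n$ the $\lambda$-weighted mean over $I_n$. From
$\phi=\beta s+\dot s/\lambda$ and $\int_{I_n}\lambda\to+\infty$ we get
$[\phi]_n\to0$. Moreover,
$$0\le\beta\hat s=(1-\lambda\beta)\beta s+\lambda\beta\phi\le\beta s+\phi.$$
We also have $\frac12\|\pi\|^2(1-\phi)\le\hat s$. This follows from
\eqref{second} if $\phi<1$ and is trivial if $\phi=1$. On $I_n$ we have
$\beta\alpha_n^2\ge1/2$, so $q_n=\pi_n/\alpha_n\in[0,1]$ satisfies there
$$q_n^2\le\phi+q_n^2(1-\phi)\le\phi+4\beta\hat s\le5\phi+4\beta s.$$
Thus $[q_n^2]_n\to0$. This contradicts \eqref{out}, which says that
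$[q_n]_n\ge1/c$.
\end{proof}

\begin{remark}
The last example is infinite-dimensional, and in neither example is $A$ a
subdifferential. We have not determined the threshold for convergence without
averaging in finite dimensions, nor the thresholds for convex minimization.
\end{remark}

\end{document}
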